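# Exact minimax off-policy evaluation with data-driven and differentiable importance weighting

Claude

*Autonomous unpublished manuscript*

*Keywords:* Off-policy estimation; Importance weighting; Exact minimax constant; Adaptive estimation; Large deviations

## Abstract

We study the estimation of the mean of a bounded function $f$ under a target distribution, from $n$ samples of a behavioral distribution, when the importance weight has a finite moment $I_\alpha$ of order $\alpha\in(1,2]$. Metelli, Russo and Restelli determined the minimax error up to constants. Their estimator needs either the value of $I_\alpha$, or a higher moment and a large sample. We construct a differentiable estimator that does not use $I_\alpha$ and, for every $n$ and $\delta$, has error at most
$$c_\alpha\|f\|_\infty I_\alpha^{1/\alpha}\left(\frac{\log(40/\delta)}{n}\right)^{1-1/\alpha},\qquad c_\alpha=\sqrt{\alpha}\,(2-\alpha)^{\frac{2-\alpha}{2\alpha}},$$
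with probability at least $1-\delta$. The constant $c_\alpha$ cannot be lowered even when $I_\alpha$ is known. Moreover, the estimator is asymptotically minimax, with the exact constant, on all Rényi balls of order $\alpha$ at once. We then determine the exact optimal error of consistent estimators that are not given $\delta$ either. It is strictly larger, by the factor $1+\sqrt{1-1/I_2}$ when $\alpha=2$.

## 1. Introduction

Logged data are often the only means of assessing a decision rule before it is deployed. *Off-policy evaluation* formalizes this task as the estimation of $\mu=\mathbb E_P[f]$ from samples of another distribution $Q$. *Importance weighting* corrects the mismatch through the weight $\omega=\mathrm dP/\mathrm dQ$. This weight is often heavy-tailed, and it must then be transformed to obtain exponential concentration.

Metelli, Russo and Restelli [1] showed that the minimax error at confidence $1-\delta$ is of order
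$$\|f\|_\infty I_\alpha^{1/\alpha}\left(\frac{\log(1/\delta)}{n}\right)^{1-1/\alpha},\qquad I_\alpha=\mathbb E_Q[\omega^\alpha]. \tag{1}$$
Their lower bound has constant $1/\sqrt6$. Their differentiable *power mean* (PM) estimator has constant $\frac73\left(2/(\alpha-1)^2\right)^{1-1/\alpha}$ when tuned with $I_\alpha$ and $\delta$ [1, Theorem 5.1]. Tuning it from data doubles this constant, requires a finite moment of order at least $\alpha+1$, and requires $n$ to exceed a high power of $I_\alpha$ [1, Theorem 6.1].

Results on general mean estimation close the gap only in part. For $\alpha=2$, the optimal constant can be reached asymptotically without knowing the variance [2]. For $\alpha<2$, the estimators known to reach it take the moment bound as an input [3, 4, 5].

**Original contributions.** We determine the exact error of off-policy estimation and what an estimator must know to reach it.

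- We prove a *minimax lower bound with the exact constant* on every Rényi ball (Section 3).
- We introduce the *max–min* (MM) estimator, which matches this bound without knowing $I_\alpha$. It is differentiable and needs no higher moment and no minimum sample size. This is our main result (Section 4).
- We find the *exact optimal error of tuning-free estimators* at every exponential confidence level. It is attained by the PM estimator with its parameter chosen by empirical likelihood (Section 5).

Section 6 compares these results with earlier work. The proofs for Section 5 are in Appendix A.

## 2. Preliminaries

This section fixes the model (Section 2.1) and the performance index (Section 2.2). Throughout, $\alpha\in(1,2]$ and $p=\alpha/(\alpha-1)\ge2$, so that $1/\alpha+1/p=1$.

### 2.1. Importance weighting

Let $P\ll Q$. We rescale so that $|f|\le1$; Remark 4.1 treats an unknown range. An *estimator* is a measurable function of the pairs $(\omega_i,f_i)=(\omega(y_i),f(y_i))$, where $y_1,\dots,y_n$ are i.i.d. from $Q$.

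An *instance* is therefore a law of $(\omega,f)$ on $[0,\infty)\times[-1,1]$ with $\mathbb E[\omega]=1$. We denote it again by $Q$. Every such law comes from an off-policy problem, by setting $\mathrm dP=\omega\,\mathrm dQ$. We write $\mu=\mu(Q)=\mathbb E_Q[\omega f]$, and we let $\mathcal Q_\alpha(I)$ be the *Rényi ball* of instances with $I_\alpha\le I$.

On this ball, $\mathbb E[\omega\mathbb 1\{\omega\le M\}]\ge1-IM^{1-\alpha}$. Jensen's inequality then gives
$$\mathbb E[\omega^\alpha\mathbb 1\{\omega>M\}]\le I-(1-IM^{1-\alpha})_+^\alpha\ \xrightarrow[M\to\infty]{}\ I-1. \tag{2}$$

### 2.2. Estimator concentration

The worst-case error of an estimator $T$ is
$$\mathcal R_{n,\delta}(T;I)=\inf\Big\{\epsilon\ge0:\ \sup_{Q\in\mathcal Q_\alpha(I)}Q^n\big(|T-\mu(Q)|>\epsilon\big)\le\delta\Big\}.$$
Leading constants refer to the *moderate regime*, in which $\delta\to0$ and $\log(1/\delta)/n\to0$ jointly.

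Let $c_\alpha=\sqrt\alpha\,(2-\alpha)^{(2-\alpha)/(2\alpha)}$, with $c_2=\sqrt2$. Differentiation shows that
$$\inf_{0<t<1}t^{\frac12-\frac1\alpha}\left(\frac{1+t}{2}\right)^{\frac1\alpha}=\frac1{c_\alpha}, \tag{3}$$
with the infimum approached at $t=(2-\alpha)/\alpha$. We have $1\le c_\alpha\le\sqrt2$.

## 3. Exact minimax lower bound for off-policy estimation

We begin with a limit that applies to all estimators, including those that are given $\alpha$, $I$ and $\delta$. Define
$$\mathsf m_\alpha(I)=\begin{cases}c_\alpha(I-1)^{1/\alpha}&\text{if }\alpha<2,\\ \sqrt{2I}&\text{if }\alpha=2.\end{cases}$$

**Theorem 3.1** *(Minimax Lower Bound). For every $I>1$, in the moderate regime,*
$$\liminf\ \frac{\inf_T\mathcal R_{n,\delta}(T;I)}{(\log(1/\delta)/n)^{1/p}}\ \ge\ \mathsf m_\alpha(I).$$

**Proof.** Let $r=\log(1/\delta)/n$, so that $r\to0$ and $nr\to\infty$. Fix $\gamma\in(0,1)$. For $q,m\in(0,1)$ and $1\le M\le1/q$, let $Q_\pm$ give the points
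$$(M,1),\qquad(M,-1),\qquad\Big(\tfrac{1-qM}{1-q},0\Big)$$
the masses $q(1\pm m)/2$, $q(1\mp m)/2$ and $1-q$. Both laws are instances, and $\mu(Q_\pm)=\pm qMm$. Put $\rho=\sqrt{1-m^2}$. We impose $q(1-\rho)=\gamma r$ and choose the remaining parameters as follows.

- If $\alpha<2$, take $\rho=\alpha-1$ and $qM^\alpha=I-1$. Then $qMm=c_\alpha(I-1)^{1/\alpha}(\gamma r)^{1/p}$.
- If $\alpha=2$, take $M=I$ and $q=1/I$. Then $qMm=m\sim\sqrt{2I\gamma r}$.

For small $r$ these choices are admissible and $Q_\pm\in\mathcal Q_\alpha(I)$.

Let $R=\sqrt{Q_+Q_-}/(1-\gamma r)$, which is a probability law. On the three points,
$$\log\frac{R}{Q_\pm}=-\log(1-\gamma r)\mp f\operatorname{artanh}m.$$
Under $R$, the last term has mean zero and variance $q\rho\,(\operatorname{artanh}m)^2/(1-\gamma r)=O(r)$. By Chebyshev's inequality, every event $E$ and every $t>0$ satisfy
$$R^n(E)\le(1-\gamma r)^{-n}e^{t}\,Q_\pm^n(E)+O(nr)/t^2. \tag{P.1}$$

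Suppose that $\mathcal R_{n,\delta}(T;I)<qMm$ along a subsequence. Then $Q_+^n(T\le0)$ and $Q_-^n(T\ge0)$ are at most $e^{-nr}$. With $t=(1-\gamma)nr/2$, line (P.1) gives $R^n(T\le0)\to0$ and $R^n(T\ge0)\to0$, a contradiction. Letting $\gamma\uparrow1$ concludes the proof. □

The weight has the same law under $Q_+$ and $Q_-$. The bound therefore holds already for a two-armed bandit with both policies known.

## 4. Max–min correction of importance weighting

We now construct an estimator that matches Theorem 3.1 without being given $I_\alpha$ (Section 4.1). We then study its concentration (Section 4.2) and differentiability (Section 4.3).

### 4.1. Max–min estimator

We build one estimator for each *pair* of guesses of the moment. The first guess governs its lower tail and the second its upper tail. Since $\mathbb E[\omega]=1$, we may add an offset $\kappa$ to $f$ and subtract it afterwards. The next lemma shows that, with the right offset, only the geometric mean of the two guesses matters.

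**Lemma 4.1** *(Offset). Let $\eta,a,b>0$ satisfy $(p\eta)^{1/p}(\alpha\sqrt{ab})^{1/\alpha}=c_\alpha$. Define*
$$u(a,b)=\inf_{x>y>0}\frac{\big(p\eta(x-y)^2\big)^{1/p}\big(\alpha(ax^2+by^2)\big)^{1/\alpha}}{x^2-y^2},\qquad\kappa=\frac{u(a,b)-u(b,a)}2.$$
*Let $\zeta\ge4(\max\{a,b\}/\eta)^{2/\alpha-1}$ and $\varphi(w)\ge\min\{w^\alpha,\zeta w^2\}$. Then, for all $w\ge0$ and $|f|\le1$, the numbers*
$$A=1+\frac{a\varphi(w)-w(f+\kappa)}\eta,\qquad B=1+\frac{b\varphi(w)+w(f+\kappa)}\eta$$
*are positive and satisfy $AB\ge1$.*

**Proof.** We first show that $u(a,b)\,u(b,a)\ge1$. By homogeneity, take $(x,y)=(1+\xi,1-\xi)$ in $u(a,b)$ and $(x,y)=(1+\xi',1-\xi')$ in $u(b,a)$, with $\xi,\xi'\in(0,1)$. Put $t=\xi\xi'$. The Cauchy–Schwarz inequality gives
$$\big[a(1+\xi)^2+b(1-\xi)^2\big]\big[b(1+\xi')^2+a(1-\xi')^2\big]\ge4ab(1+t)^2.$$
Hence the geometric mean of the two ratios is at least
$$\frac{(4p\eta t)^{1/p}\big(2\alpha\sqrt{ab}\,(1+t)\big)^{1/\alpha}}{4\sqrt t}=c_\alpha\,t^{\frac12-\frac1\alpha}\left(\frac{1+t}2\right)^{\frac1\alpha}\ge1,$$
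by (3). It follows that $u(a,b)+u(b,a)\ge2$, and so $-u(b,a)\le f+\kappa\le u(a,b)$.

Next we claim that, for all $x,y>0$,
$$w(f+\kappa)(x^2-y^2)\le\eta(x-y)^2+\varphi(w)(ax^2+by^2). \tag{P.2}$$
The case $x=y$ is trivial. Exchanging $(x,a)$ with $(y,b)$ and changing the sign of $f+\kappa$ reduces $x<y$ to $x>y$. So let $x>y$, and bound $f+\kappa$ by $u(a,b)$. It suffices to treat the two values $\varphi(w)=w^\alpha$ and $\varphi(w)=\zeta w^2$.

For $\varphi(w)=w^\alpha$, line (P.2) follows from the definition of $u(a,b)$ and Young's inequality $XY\le X^p/p+Y^\alpha/\alpha$.

For $\varphi(w)=\zeta w^2$, let $y\downarrow0$ in the definition of $u$ and use $p^{1/p}\alpha^{1/\alpha}\le2$. This gives
$$u(a,b)\le2\eta^{1/p}a^{1/\alpha}\le\sqrt{\eta\zeta a}.$$
The right-hand side of (P.2) is at least $2w\sqrt{\eta\zeta a}\,x(x-y)\ge w\sqrt{\eta\zeta a}\,(x^2-y^2)$, which proves the claim.

Rearranged, (P.2) reads $Ax^2+By^2\ge2xy$ for all $x,y>0$. This forces $A,B>0$, and the choice $x/y=\sqrt{B/A}$ gives $AB\ge1$. □

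We now fix the guesses. All of the following quantities depend on $(n,\delta,\alpha)$ only. Let
$$L=\log\frac{14}\delta,\qquad r=\frac Ln,\qquad h=\sqrt{\log(1+1/L)},\qquad J_0=\min\{1,\sqrt r\}.$$
For integers $j,k\ge0$, let
$$J_j=J_0e^{\alpha jh},\qquad\epsilon_j=c_\alpha J_j^{1/\alpha}r^{1/p},\qquad a_j=\frac{\epsilon_j}{\alpha J_j},\qquad\eta_{jk}=\frac{\sqrt{\epsilon_j\epsilon_k}}{pr}.$$
Let $N\ge0$ be the first index with $\epsilon_N\ge2$, and set
$$\zeta=4\left(\frac{r}{(\alpha-1)J_0}\right)^{2/\alpha-1},\qquad\varphi(w)=w^\alpha\Big[1-\big(1-\zeta w^{2-\alpha}\big)_+^2\Big].$$
The function $\varphi$ is continuously differentiable on $[0,\infty)$, equals $w^2$ when $\alpha=2$, and satisfies
$$\min\{w^\alpha,\zeta w^2\}\le\varphi(w)\le\min\{w^\alpha,2\zeta w^2\}. \tag{4}$$

Direct substitution gives $(p\eta_{jk})^{1/p}(\alpha\sqrt{a_ja_k})^{1/\alpha}=c_\alpha$ and
$$\frac{a_j}{\eta_{jk}}=\frac r{\alpha-1}J_j^{-1+\frac1{2\alpha}}J_k^{-\frac1{2\alpha}}\le\frac r{(\alpha-1)J_0}.$$
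The same bound holds for $a_k/\eta_{jk}$. Thus Lemma 4.1 applies to $(\eta,a,b)=(\eta_{jk},a_j,a_k)$. We call its offset $\kappa_{jk}$.

Finally, define $\tau$ by
$$\tau\log(N+2)=c_\alpha J_0^{1/\alpha}n^{-1/p}\Big[(\log(40/\delta))^{1/p}-(L+1)^{1/p}\Big]. \tag{5}$$
It is positive because $14e<40$.

**Definition 4.1** *(Max–Min Estimator).* For $0\le j,k\le N$, let
$$T_{jk}=\frac{\eta_{jk}}n\sum_{i=1}^n\log\left(1+\frac{a_k\varphi(\omega_i)+\omega_i(f_i+\kappa_{jk})}{\eta_{jk}}\right)-\kappa_{jk}+\frac{\epsilon_k-\epsilon_j}{2p}.$$
The MM estimator is
$$\widehat\mu^{\rm MM}=\tau\log\Bigg(e^{-1/\tau}+\sum_{j=0}^N\Big(e^{-1/\tau}+\sum_{k=0}^Ne^{-T_{jk}/\tau}\Big)^{-1}\Bigg).$$

This is a smooth version of $\overline T$, the projection of $\max_j\min_kT_{jk}$ onto $[-1,1]$. A soft minimum of $N+2$ numbers lies below their minimum by at most $\tau\log(N+2)$. A soft maximum lies above their maximum by at most the same amount. Therefore
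$$|\widehat\mu^{\rm MM}-\overline T|\le\tau\log(N+2). \tag{6}$$

### 4.2. Concentration properties

We first bound the two tails of each $T_{jk}$. Write
$$\overline J=\max\{J_0,\mathbb E[\varphi(\omega)]\},\qquad\phi_j=a_j\overline J+\epsilon_j/p.$$
Since $J_0\le1\le I_\alpha$, inequality (4) gives $\overline J\le I_\alpha$.

**Lemma 4.2.** *Suppose $I_\alpha<\infty$. For all $j,k$, each of the events $\{T_{jk}<\mu-\phi_j\}$ and $\{T_{jk}>\mu+\phi_k\}$ has probability at most $\exp\big(-L\cosh((j-k)h/2)\big)$.*

**Proof.** Drop the indices from $\eta_{jk}$ and $\kappa_{jk}$. Let $A_i,B_i$ be the numbers of Lemma 4.1 at $(\omega_i,f_i)$, and let $Z=\frac\eta n\sum_i\log B_i-\kappa$. Since $\mathbb E[\omega(f+\kappa)]=\mu+\kappa$, we have
$$\mathbb E[B_i]\le e^{(a_k\overline J+\mu+\kappa)/\eta},\qquad\mathbb E[1/B_i]\le\mathbb E[A_i]\le e^{(a_j\overline J-\mu-\kappa)/\eta}.$$
By independence and Markov's inequality, each of the events $\{Z>\mu+a_k\overline J+t\}$ and $\{Z<\mu-a_j\overline J-t\}$ has probability at most $e^{-nt/\eta}$. For $t=(\epsilon_j+\epsilon_k)/(2p)$ these are the events in the statement, and
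$$\frac{nt}\eta=L\,\frac{\epsilon_j+\epsilon_k}{2\sqrt{\epsilon_j\epsilon_k}}=L\cosh\frac{(j-k)h}2.\qquad\square$$

Mismatched guesses thus have smaller failure probabilities than matched ones. This is why the union bound below costs only a numerical factor.

**Theorem 4.1** *(Concentration of MM Estimator). Let $\alpha\in(1,2]$, $n\ge1$ and $\delta\in(0,1)$. For every instance with $I_\alpha<\infty$, with probability at least $1-\delta$,*
$$|\widehat\mu^{\rm MM}-\mu|\le c_\alpha\overline J^{1/\alpha}\left(\frac{\log(40/\delta)}n\right)^{1-\frac1\alpha}\le c_\alpha I_\alpha^{1/\alpha}\left(\frac{\log(40/\delta)}n\right)^{1-\frac1\alpha}. \tag{7}$$

**Proof.** Let $\epsilon^*=c_\alpha\overline J^{1/\alpha}r^{1/p}$. By (5), (6) and $J_0\le\overline J$, it suffices to show that, with probability at least $1-\delta$,
$$|\overline T-\mu|\le\epsilon^*(1+1/L)^{1/p}. \tag{P.3}$$
If $\overline J\ge J_N$, then $\epsilon^*\ge2$ and (P.3) always holds. Otherwise, let $\ell<N$ satisfy $J_\ell\le\overline J<J_{\ell+1}$.

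Consider the event that $T_{\ell k}\ge\mu-\phi_\ell$ for all $k$ and $T_{j\ell}\le\mu+\phi_\ell$ for all $j$. By Lemma 4.2 and $\cosh x\ge1+x^2/2$, it fails with probability at most
$$2e^{-L}\sum_{k\in\mathbb Z}e^{-Lh^2k^2/8}\le2e^{-L}\left(1+\sqrt{\frac{8\pi}{Lh^2}}\right)\le14e^{-L}=\delta.$$
Here we used $L>2$, which gives $Lh^2\ge2\log(3/2)>0.8$. On this event,
$$\mu-\phi_\ell\le\min_kT_{\ell k}\le\max_j\min_kT_{jk}\le\max_jT_{j\ell}\le\mu+\phi_\ell,$$
and so $|\overline T-\mu|\le\phi_\ell$.

It remains to bound $\phi_\ell$. Write $\epsilon_\ell=\epsilon^*e^y$ with $y\in(-h,0]$. Then $\phi_\ell=\epsilon^*e^{\Lambda(y)}$, where
$$\Lambda(y)=\log\left(\frac{e^{(1-\alpha)y}}\alpha+\frac{e^y}p\right).$$
We have $\Lambda(0)=\Lambda'(0)=0$ and $\Lambda''(y)=\alpha^2\pi_y(1-\pi_y)$, where $\pi_y=e^{y-\Lambda(y)}/p$. For $y\le0$ we have $\pi_y\le1/p\le1/2$, so $\Lambda''(y)\le\alpha/p\le2/p$. Hence $\Lambda(y)\le h^2/p=\log(1+1/L)/p$, which proves (P.3). □

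**Corollary 4.1** *(Exact Adaptive Minimaxity). For every $I>1$, in the moderate regime,*
$$\mathcal R_{n,\delta}(\widehat\mu^{\rm MM};I)\ \sim\ \inf_T\mathcal R_{n,\delta}(T;I)\ \sim\ \mathsf m_\alpha(I)\left(\frac{\log(1/\delta)}n\right)^{1-\frac1\alpha}.$$

**Proof.** Theorem 3.1 gives the lower bound. For $\alpha=2$, the upper bound is (7). For $\alpha<2$, we have $J_0\to0$ and $\zeta\to0$. By (4), for every $M$,
$$\mathbb E[\varphi(\omega)]\le2\zeta M+\mathbb E[\omega^\alpha\mathbb 1\{\omega>M\}].$$
By (2), $\overline J\le I-1+o(1)$ uniformly on $\mathcal Q_\alpha(I)$. The first inequality in (7) concludes the proof. □

Three consequences follow. First, letting $I\to\infty$ in Theorem 3.1 shows that $c_\alpha$ cannot be reduced in the last bound of (7), for any estimator.

Second, (7) is smaller than the two-sided form of [1, Theorem 5.1] for every $n$, $\delta$ and $\alpha$, although that theorem uses $I_\alpha$. Indeed, $\log(40/\delta)\le5.33\log(2/\delta)$ and $c_\alpha(5.33/2)^{1/p}\le\sqrt{5.33}<7/3$.

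Third, the higher moment and the minimum sample size in [1, Theorem 6.1] are not inherent to data-driven estimation. For $\alpha=2$, the bound is $\sqrt{2I_2\log(40/\delta)/n}$ for all $n$. This is Hoeffding's bound at the effective sample size $n/I_2$, with $40$ in place of $2$.

**Remark 4.1** *(Unknown Range).* Suppose that $F=\|f\|_\infty$ is unknown and $n\ge2$. Remove a sample with the largest $|f_i|$, breaking ties at random, and call that value $\widehat F$. Apply MM to the other samples with range $[-\widehat F,\widehat F]$, returning $0$ if $\widehat F=0$. With $q=\log(40/\delta)/(n-1)$, the error is at most $c_\alpha FI_\alpha^{1/\alpha}q^{1/p}$, except with probability $\delta(1+2\log(40/\delta))$. The leading constant is thus unchanged.

To see this, write $|f_i|=G(U_i)$, where $G$ is the quantile function of $|f|$ and the $U_i$ are i.i.d. uniform, and remove the sample with the largest $U_i$. Except with probability $e^{-nq}\le\delta$, this $U_i$ is at least $1-q$, and then $Q(|f|>\widehat F)\le q$. By Hölder's inequality, clipping $f$ at $\widehat F$ then moves $\mu$ by at most $(F-\widehat F)I_\alpha^{1/\alpha}q^{1/p}$. For each $i$, the probability that $U_i\ge1-q$ and that (7) fails on the other samples, with $f$ clipped at $|f_i|$, is at most $q\delta$. A union bound over $i$ and $c_\alpha\ge1$ give the claim.

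### 4.3. Differentiability

The arguments of the logarithms in Definition 4.1 are positive by Lemma 4.1. Hence $\widehat\mu^{\rm MM}$ is continuously differentiable in $(\omega_1,\dots,\omega_n)\in[0,\infty)^n$. Its parameters do not depend on the target distribution, so the whole procedure, including the adaptation, can be differentiated in the parameters of a target policy.

The gradient is also bounded whenever the score is. For each pair $(j,k)$, the function $w\,\partial_w\log B$ is continuous on $[0,\infty)\times[-1,1]$ and tends to $\alpha$ uniformly as $w\to\infty$, so it is bounded. The derivatives of $\widehat\mu^{\rm MM}$ in the $T_{jk}$ are nonnegative and sum to at most one. For a target density $p_\theta$, it follows that
$$\|\nabla_\theta\widehat\mu^{\rm MM}\|_\infty\le K\max_i\|\nabla_\theta\log p_\theta(y_i)\|_\infty,$$
where $K<\infty$ depends only on $(n,\delta,\alpha)$.

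Since $\epsilon_0\ge1/n$, we have $N=O(\sqrt L\log(2n))$. The offsets are one-dimensional minimizations that do not involve the data. Once they are computed, one evaluation takes $O(nL\log^2(2n))$ operations.

## 5. Tuning-free estimation

The MM estimator is given $\delta$. We now determine the cost of withholding it, first at every exponential confidence level (Section 5.1) and then through explicit constants (Section 5.2).

We call a sequence $(T_n)$ *tuning-free* if it does not depend on $\delta$ and $T_n\to\mu$ in probability on every instance with bounded weight. The second requirement excludes estimators that are valid on a single Rényi ball only.

### 5.1. Optimal error at every confidence level

The relevant quantity is the modulus
$$\Omega_\alpha(I,r)=\sup\big\{\mu(Q_2)-\mu(Q_1):\ Q_1\in\mathcal Q_\alpha(I),\ \mathrm{KL}(Q_2\|Q_1)\le r\big\},$$
where $Q_2$ ranges over instances with bounded weight. It is nondecreasing in both arguments and at most $2$. By joint convexity of KL it is concave, hence continuous on $(1,\infty)\times(0,\infty)$.

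**Definition 5.1.** Let $\widehat\lambda$ be the smallest maximizer of $\sum_i\log(1-\lambda+\lambda\omega_i)$ over $[0,1]$, and let
$$\widehat\mu^{\rm EL}=\frac1n\sum_{i=1}^n\frac{\omega_if_i}{1-\widehat\lambda+\widehat\lambda\omega_i}.$$

This is the empirical likelihood estimator of Karampatziakis, Langford and Mineiro [6], with no upper bound on the weights. It is also the harmonic PM estimator of [1] at $\lambda=\widehat\lambda$. It uses none of $\alpha$, $I$, $\delta$ and $\|f\|_\infty$.

**Theorem 5.1** *(Exact Tuning-Free Error). Let $\alpha\in(1,2]$, $I>1$ and $r>0$.*

*(i) For every $n\ge1$ and $Q\in\mathcal Q_\alpha(I)$,*
$$Q^n\big(|\widehat\mu^{\rm EL}-\mu|>\Omega_\alpha(I,r)\big)\le4e(1+nr)e^{-nr}.$$

*(ii) Every tuning-free sequence satisfies $\liminf_{n\to\infty}\mathcal R_{n,e^{-nr}}(T_n;I)\ge\Omega_\alpha(I,r)$.*

**Proof Sketch.** Convex duality yields two exponential test statistics, one for sampling from $Q$ and one for sampling from $P$. On the error event, their mixture with proportion $\widehat\lambda$ has a large product, which a maximal inequality shows to be unlikely. Part (ii) is Bahadur's change of measure [7]. Appendix A.2 contains the complete proof. □

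### 5.2. Explicit constants

Let $d(x)=x\log x-x+1$, and define
$$C_\alpha=\sup_{0<x<1}\frac{2(1-x)}{d(x)^{1/p}},\qquad\mathsf t_\alpha(I)=\begin{cases}C_\alpha(I-1)^{1/\alpha}&\text{if }\alpha<2,\\ \sqrt{2I}+\sqrt{2(I-1)}&\text{if }\alpha=2.\end{cases}$$
Since $d(0)=1$ and $d(x)\ge(1-x)^2/2$ on $[0,1]$, we have $2\le C_\alpha\le2^{1+1/p}$.

**Proposition 5.1.** *For all $I>1$ and $r>0$,*
$$\Omega_\alpha(I,r)\le C_\alpha I^{1/\alpha}r^{1/p}\qquad\text{and}\qquad\Omega_2(I,r)\le\mathsf t_2(I)\sqrt r.$$
*Moreover, $\Omega_\alpha(I,r)/r^{1/p}\to\mathsf t_\alpha(I)$ as $r\to0$.*

**Corollary 5.1.** *For every $I>1$ and every tuning-free sequence, in the moderate regime,*
$$\limsup\ \frac{\mathcal R_{n,\delta}(T_n;I)}{(\log(1/\delta)/n)^{1/p}}\ \ge\ \mathsf t_\alpha(I).$$
*The estimator $\widehat\mu^{\rm EL}$ is tuning-free and attains equality for all $\alpha$ and $I$ simultaneously.*

**Proof.** For the inequality, apply Theorem 5.1(ii), then let $r\to0$ using Proposition 5.1. Consistency of $\widehat\mu^{\rm EL}$ follows from Theorem 5.1(i), since $\Omega_\alpha(I,r)\to0$ as $r\to0$. For equality, apply Theorem 5.1(i) with $r=L_\delta/n$, where $L_\delta>0$ solves $4e(1+L_\delta)e^{-L_\delta}=\delta$. Then $L_\delta\sim\log(1/\delta)$, and Proposition 5.1 concludes the proof. □

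We have $\mathsf t_\alpha(I)>\mathsf m_\alpha(I)$ in every case. Thus an unknown divergence costs nothing when $\delta$ is given, whereas no tuning-free estimator reaches the minimax constant. The loss is a factor $1+\sqrt{1-1/I}$ for $\alpha=2$. For $\alpha<2$ it is $C_\alpha/c_\alpha$, which is about $1.89$ at $\alpha=3/2$.

## 6. Related works

We review the earlier guarantees, which Table 1 summarizes, and identify the sources of the tools used above.

### 6.1. Importance weighting transformations

The rate (1) was obtained by truncation in [8], with the threshold later optimized in [9], and by the PM correction in [1]. Logarithmic smoothing [10] gives subgaussian bounds for functions of constant sign. These results set a parameter using a moment of the weight, except for [1, Theorem 6.1].

For the estimator of Definition 5.1, [6] bounds the bias under bounded weights and gives asymptotic confidence intervals. Large deviations of empirical likelihood estimators in moment models are studied in [11]. Our contribution in Section 5 is the exact finite-sample radius and the matching lower bound.

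**Table 1.** Leading constants in front of (1).

| Estimator | Uses $I_\alpha$ | Uses $\delta$ | $\alpha=3/2$ | $\alpha=2$ | Notes |
|---|---|---|---|---|---|
| PM [1, Thm. 5.1] | yes | yes | 4.67 | 3.30 | |
| Data-driven PM [1, Thm. 6.1] | no | yes | 9.33 | 6.60 | higher moment, large $n$ |
| Truncation [9] | yes | yes | 2.72 | 2.57 | not differentiable |
| Catoni-type [3, 4, 12], on $\omega f$ | yes | yes | 1.09 | 1.41 | |
| Lee–Valiant [2], on $\omega f$ | no | yes | – | 1.41 | asymptotic |
| **MM (Theorem 4.1)** | **no** | yes | **1.09** | **1.41** | all $n$ and $\delta$; optimal |
| **EL (Theorem 5.1)** | **no** | **no** | **2.06** | **2.83** | optimal if tuning-free |

### 6.2. Mean estimation and heavy tails

The logarithmic transformation in $T_{jk}$ is due to Catoni [12]. The case $a=b$, $\varphi(w)=w^\alpha$ of Lemma 4.1 is the inequality behind [3, 4], and it already gives $c_\alpha$ when the moment is known. Van Parys and Zwart [5] proved this constant optimal for central moment classes through a Hellinger two-point argument. Theorem 3.1 adapts that type of argument to importance weights. They leave adaptation to an unknown moment to estimators that are optimal only in order. Theorem 4.1 obtains adaptation and the exact constant together, by exploiting $\mathbb E[\omega]=1$.

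For $\alpha=2$, the asymptotic upper bound in Corollary 4.1 also follows from Lee and Valiant [2], and [13] gives related finite-sample bounds with tabulated multipliers. In this case, what Theorem 4.1 adds is a closed-form bound for all $n$ and $\delta$, attained by a differentiable estimator. For $\alpha<2$, we know of no earlier result attaining $c_\alpha$ without the moment. The distinction between estimators that do and do not depend on $\delta$ comes from [14].

### 6.3. Origin of the tools

Comparing estimators over a grid of guesses goes back to Lepski [15]. Estimators attached to ordered pairs of classes appear in [16], and their max–min aggregation in [17]. Using $\omega-1$ as a control variate is classical [18]. The new step is the offset in Lemma 4.1, which makes the pairwise construction lossless. The appendix uses a distant-atom perturbation in the style of Bahadur and Savage [19], Bennett's two-point comparison [20], and a recent maximal inequality of Ming et al. [21].

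## 7. Discussion and conclusions

We have determined the exact minimax constant of off-policy estimation on every Rényi ball. A differentiable estimator attains it without knowing the divergence, and its guarantee holds at every sample size. We have also determined the strictly larger optimal error when the confidence level is unknown as well.

Some limitations remain. The MM estimator uses $\alpha$, and we have not determined the best constant when $\delta$ is given but $\alpha$ is not. Unlike PM, it is nonlinear in $f$ and need not be unbiased when $P=Q$. The EL estimator can fail to be differentiable where $\widehat\lambda$ reaches an endpoint. Theorem 5.1(ii) concerns estimators that observe only the sampled weights and function values. Finally, our results are theoretical, and we have not evaluated the estimators numerically.

## Appendix A. Proofs and derivations

This appendix proves the results of Section 5. We write $\Omega=\Omega_\alpha$ and $g=1-f\in[0,2]$. Every instance satisfies $\mu=1-\mathbb E[\omega g]$.

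### A.1. Technical lemmas

**Lemma A.1.** *Let $Q\in\mathcal Q_\alpha(I)$ and $t\in(0,1/2]$. Let $Q'$ be a law on $[0,\infty)\times[-1,1]$ with bounded weight, $\mathbb E_{Q'}[\omega]\le1+t$ and $K=\mathrm{KL}(Q'\|Q)<\infty$. Then*
$$\mathbb E_Q[\omega g]-\mathbb E_{Q'}[\omega g]\le\Omega\big(I+t,\ K+2t\log(1/t)\big)+2t^2.$$

**Proof.** Let $m=\mathbb E_{Q'}[\omega]$ and $W=(1-(1-t)m)/t$. Both lie in $[0,1/t]$. Let $S$ and $S'$ be the point masses at $(W,1)$ and $(m,1)$. Define
$$Q_2=(1-t)Q'+tS,\qquad Q_1=(1-t^2)Q+t^2\big((1-t)S'+tS\big).$$
Both are instances, and $Q_2$ has bounded weight. The instance $(1-t)S'+tS$ has weight at most $1/t$, so its moment of order $\alpha$ is at most $1/t$. Hence $Q_1\in\mathcal Q_\alpha(I+t)$.

Since $Q_1\ge(1-t)Q+t^3S$, the log-sum inequality gives $\mathrm{KL}(Q_2\|Q_1)\le K+2t\log(1/t)$. Finally,
$$\mu(Q_2)-\mu(Q_1)=(1-t^2)\mathbb E_Q[\omega g]-(1-t)\mathbb E_{Q'}[\omega g]\ge\mathbb E_Q[\omega g]-\mathbb E_{Q'}[\omega g]-2t^2.\qquad\square$$

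**Lemma A.2.** *Let $I>1$, $r>0$, $Q\in\mathcal Q_\alpha(I)$ and $\epsilon>\Omega(I,r)$. Put $\gamma=1-\mu-\epsilon$. There exist $\theta,\nu\ge0$ such that*
$$\mathbb E_Q\exp\big(r+\theta(\gamma-\omega g)+\nu(1-\omega)\big)\le1.$$

**Proof.** By continuity, choose $t\in(0,1/2]$ with
$$\Omega\big(I+t,\ r+t+2t\log(1/t)\big)+2t^2<\epsilon-t.$$
Let $\mathcal K\subset\mathbb R^3$ consist of the points that are coordinatewise at least $\big(\mathrm{KL}(Q'\|Q),\mathbb E_{Q'}[\omega g],\mathbb E_{Q'}[\omega]\big)$ for some law $Q'$ with bounded weight and finite divergence. This set is nonempty, convex and closed upwards. By Lemma A.1, it does not contain $(r+t,\gamma+t,1+t)$.

A separating hyperplane gives $\beta,\theta,\nu\ge0$, with sum one, such that all such $Q'$ satisfy
$$\beta\,\mathrm{KL}(Q'\|Q)+\mathbb E_{Q'}[\theta\omega g+\nu\omega]\ge(\beta+t/r)\,r+\theta\gamma+\nu.$$
Increase $\beta$ to $\beta+t/r>0$ on the left, divide by this number, and rename $\theta$ and $\nu$. We obtain
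$$\mathrm{KL}(Q'\|Q)+\mathbb E_{Q'}[\theta\omega g+\nu\omega]\ge r+\theta\gamma+\nu.$$
For $M\ge1$, take $\mathrm dQ'\propto\mathbb 1\{\omega\le M\}e^{-\theta\omega g-\nu\omega}\,\mathrm dQ$. The left-hand side becomes $-\log\mathbb E_Q[\mathbb 1\{\omega\le M\}e^{-\theta\omega g-\nu\omega}]$. Let $M\to\infty$. □

The next lemma uses the following result of Ming et al. [21, Theorem 3.3 and Eq. (9)]. If $E_1,\dots,E_n$ are independent, nonnegative and have means at most one, then
$$\mathbb P\Big(\sup_{\lambda\in[0,1]}\prod_i(1-\lambda+\lambda E_i)\ge x\Big)\le\frac1x\qquad\text{for all }x>0. \tag{8}$$

**Lemma A.3.** *Let $(A_i,B_i)$ be i.i.d., with $A_i>0$, $B_i\ge0$ and both means at most one. Put $Z_i(\lambda)=(1-\lambda)A_i+\lambda B_i$. For every $L>0$,*
$$\mathbb P\Big(\sup_{\lambda\in[0,1]}\prod_iZ_i(\lambda)\ge e^L\Big)\le2e(1+L)e^{-L}.$$

**Proof.** Let $s=L/(1+L)$. Let $\lambda_0$ maximize the continuous function $\lambda\mapsto\mathbb E[Z_1(\lambda)^s]$, and put $Z=Z_1(\lambda_0)$. By Jensen's inequality, $\mathbb E[Z^s]\le1$.

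For $Y\in\{A_1,B_1\}$ and $t\in(0,1]$, the quotient $\big[((1-t)Z+tY)^s-Z^s\big]/t$ is integrable and has nonpositive mean. By concavity, it increases as $t\downarrow0$. Monotone convergence with $Y=A_1$ shows that $Z>0$ almost surely. For both choices of $Y$, it then gives
$$\mathbb E[Z^{s-1}Y]\le\mathbb E[Z^s].$$

Tilt the law of each pair by the density $Z_i(\lambda_0)^s/\mathbb E[Z^s]$, and call the product law $\widetilde{\mathbb P}$. Under it, $A_i/Z_i(\lambda_0)$ and $B_i/Z_i(\lambda_0)$ have means at most one. For $\lambda\le\lambda_0$, the ratio $Z_i(\lambda)/Z_i(\lambda_0)$ is a convex combination of $1$ and the first variable, with a coefficient independent of $i$. For $\lambda\ge\lambda_0$, the same holds with the second variable.

Applying (8) twice shows that $V=\sup_\lambda\prod_iZ_i(\lambda)/Z_i(\lambda_0)$ satisfies $\widetilde{\mathbb P}(V\ge x)\le2/x$. Therefore
$$\mathbb E\Big[\sup_\lambda\prod_iZ_i(\lambda)^s\Big]=\mathbb E[Z^s]^n\,\widetilde{\mathbb E}[V^s]\le\int_0^\infty\min\{1,2v^{-1/s}\}\,\mathrm dv=\frac{2^s}{1-s}\le2(1+L).$$
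Markov's inequality and $sL\ge L-1$ conclude the proof. □

### A.2. Proofs of Section 5

**Proof of Theorem 5.1.** *(i)* Fix $\epsilon>\Omega(I,r)$ and put $\gamma=1-\mu-\epsilon$. Apply Lemma A.2 to $Q$. Apply it also to the on-policy instance, in which the weight is $1$ and $f$ is distributed as under $P$. That instance lies in $\mathcal Q_\alpha(I)$ and has the same $\mu$. We obtain $\theta,\nu,\theta'\ge0$ such that
$$A_i=e^{r+\theta(\gamma-\omega_ig_i)+\nu(1-\omega_i)},\qquad B_i=\omega_i\,e^{r+\theta'(\gamma-g_i)}$$
have means at most one under $Q$.

Let $X_i=1-\widehat\lambda+\widehat\lambda\omega_i$. Comparison with $\lambda=0$ gives $\prod_iX_i\ge1$, so every $X_i$ is positive. Define
$$S_0=\frac1n\sum_i\frac1{X_i},\qquad S_1=\frac1n\sum_i\frac{\omega_i}{X_i},\qquad G=\frac1n\sum_i\frac{\omega_ig_i}{X_i}=S_1-\widehat\mu^{\rm EL}.$$
We have $(1-\widehat\lambda)S_0+\widehat\lambda S_1=1$. The derivative of the objective at $\widehat\lambda$ is $n(S_1-S_0)$. It is zero if $0<\widehat\lambda<1$, nonpositive if $\widehat\lambda=0$, and nonnegative if $\widehat\lambda=1$. In all three cases,
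$$S_1\le1,\qquad(1-\widehat\lambda)S_0=1-\widehat\lambda,\qquad\widehat\lambda S_1=\widehat\lambda. \tag{P.4}$$

Apply concavity of the logarithm with the weights $(1-\widehat\lambda)/X_i$ and $\widehat\lambda\omega_i/X_i$, and then use (P.4). This gives
$$\frac1n\sum_i\log\frac{(1-\widehat\lambda)A_i+\widehat\lambda B_i}{X_i}\ge r+\big((1-\widehat\lambda)\theta+\widehat\lambda\theta'\big)(\gamma-G)+(1-\widehat\lambda)\nu(1-S_1).$$
If $\widehat\mu^{\rm EL}\ge\mu+\epsilon$, then $G\le\gamma$, and so
$$\prod_i\big((1-\widehat\lambda)A_i+\widehat\lambda B_i\big)\ge e^{nr}.$$
By Lemma A.3, this has probability at most $2e(1+nr)e^{-nr}$. Let $\epsilon\downarrow\Omega(I,r)$, and repeat the argument with $-f$ for the lower tail.

*(ii)* Let $\epsilon<\Omega(I,r)$. By continuity, some pair in the definition of $\Omega$ satisfies $K=\mathrm{KL}(Q_2\|Q_1)<r$ and $\mu(Q_2)-\mu(Q_1)>\epsilon$. Let $E_n=\{|T_n-\mu(Q_1)|>\epsilon\}$. Consistency gives $Q_2^n(E_n)\to1$. By the law of large numbers, $\mathrm dQ_2^n/\mathrm dQ_1^n\le e^{n(K+r)/2}$ with $Q_2^n$-probability tending to one. Hence, for all large $n$,
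$$Q_1^n(E_n)\ge(1-o(1))\,e^{-n(K+r)/2}>e^{-nr}.\qquad\square$$

**Proof of Proposition 5.1.** Let $(Q_1,Q_2)$ be a pair in the definition of $\Omega$, and let $X=\mathrm dQ_2/\mathrm dQ_1$. Unmarked expectations are under $Q_1$, so that $\mathbb E[d(X)]\le r$.

*Upper bound for general $\alpha$.* By the definition of $C_\alpha$ and Hölder's inequality,
$$\mu(Q_2)-\mu(Q_1)=\mathbb E[\omega g(1-X)]\le2\,\mathbb E[\omega(1-X)_+]\le C_\alpha\mathbb E[\omega\,d(X)^{1/p}]\le C_\alpha I^{1/\alpha}r^{1/p}.$$
On $\{\omega\le M\}$ we may instead use $(1-X)_+\le\sqrt{2d(X)}$ and the Cauchy–Schwarz inequality. This gives
$$\mu(Q_2)-\mu(Q_1)\le2\sqrt{2Mr}+C_\alpha\,\mathbb E[\omega^\alpha\mathbb 1\{\omega>M\}]^{1/\alpha}\,r^{1/p}.$$
For $\alpha<2$, divide by $r^{1/p}$, let $r\to0$ and then $M\to\infty$. By (2), $\limsup_{r\to0}\Omega(I,r)/r^{1/p}\le\mathsf t_\alpha(I)$.

*Upper bound for $\alpha=2$.* Put $\sigma=\sqrt I+\sqrt{I-1}$ and $Y=\omega g/2\in[0,\omega]$. Let $a$ and $v$ be the mean and variance of $Y$. We claim that
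$$\log\mathbb E\big[e^{-\theta(Y-a)}\big]\le\theta^2\sigma^2/8\qquad\text{for all }\theta\ge0. \tag{P.5}$$
We may assume $a>0$. Since $2Y=\omega-\omega f$, the triangle inequality for standard deviations gives $v\le\sigma^2/4$.

Let $x=\mathbb E[Y^2]/a$. Let $Y'$ equal $x$ with probability $b=a^2/(a^2+v)$ and $0$ otherwise. Then $Y'$ has the same first two moments as $Y$. Consider the quadratic that agrees with $y\mapsto e^{-\theta y}$ at $0$ and is tangent to it at $x$. It dominates that function on $[0,\infty)$, because the third derivative of the function is nonpositive. Hence $\mathbb E[e^{-\theta Y}]\le\mathbb E[e^{-\theta Y'}]$.

The second derivative of $\theta\mapsto\log\mathbb E[e^{-\theta Y'}]$ equals $x^2\pi(1-\pi)$ for some $\pi\le b$. If $b\le1/2$, it is at most $x^2b(1-b)=v\le\sigma^2/4$. If $b>1/2$, then $v<a^2$, and
$$a(x-1)=\mathbb E[Y^2]-a\le\operatorname{Cov}(Y,\omega)\le a\sqrt{I-1}.$$
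Thus $x\le\sigma$, and the second derivative is again at most $\sigma^2/4$. This proves (P.5).

The Donsker–Varadhan inequality now gives, for every $\theta>0$,
$$\mu(Q_2)-\mu(Q_1)=2\big(a-\mathbb E_{Q_2}[Y]\big)\le\frac{2r}\theta+\frac{\theta\sigma^2}4.$$
The minimum over $\theta$ is $\sigma\sqrt{2r}=\mathsf t_2(I)\sqrt r$.

*Lower bounds.* For $q\in(0,1)$ and $1\le M\le1/q$, let $Q$ put mass $q$ on $(M,-1)$ and mass $1-q$ on $\big(\frac{1-qM}{1-q},1\big)$. For $x\in(0,1)$, let $Q'$ put masses $xq$ and $1-xq$ on the same points. Then $\mathbb E_{Q'}[\omega]\le1$. Put $r=\mathrm{KL}(Q'\|Q)$. If $Q\in\mathcal Q_\alpha(I)$, Lemma A.1 with $t\downarrow0$ gives
$$\Omega(I,r)\ge2(1-x)qM.$$

For $\alpha<2$, take $qM^\alpha=I-1$, so that $Q\in\mathcal Q_\alpha(I)$ for small $q$. Fix $x$ and let $q\to0$. Then $r\sim q\,d(x)$, and
$$\frac{2(1-x)qM}{r^{1/p}}\to\frac{2(1-x)}{d(x)^{1/p}}\,(I-1)^{1/\alpha}.$$
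The supremum over $x$ is $\mathsf t_\alpha(I)$.

For $\alpha=2$, take $q<1/2$ with $4q(1-q)=1/I$, and $M=1/(2q)$. Then $\mathbb E_Q[\omega^2]=I$. As $x\uparrow1$, we have $r\sim q(1-x)^2/(2(1-q))$, and
$$\frac{2(1-x)qM}{\sqrt r}\to\sqrt{\frac{2(1-q)}q}=\mathsf t_2(I).$$

In both cases $r$ tends to zero continuously in the parameter, so it takes all sufficiently small positive values. This proves the limit. □
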